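\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[The sign pattern theorem for Schr\"oder's method]{A short proof of the sign pattern theorem for Schr\"oder's method for the matrix $p$th root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p\ge 2$ be an integer, and apply Schr\"oder's method of any order at least two to $x^p=1-z$, starting from $1$. Guo and Lu proved that each Taylor coefficient of positive degree of the iterates is nonincreasing from step to step, eventually equals the corresponding coefficient of $(1-z)^{1/p}$, and is negative from the second iterate on. We give a short, self-contained proof, based on one differentiation and one induction. We then derive an error estimate for the matrix iteration when $\|I-A\|<1$, and monotonicity and structure results for nonsingular $M$-matrices and real nonsingular $H$-matrices with diagonal entries in $(0,1]$.
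\end{abstract}

\maketitle

\section{Introduction}

Let $p\ge 2$ be an integer and let $A=I-B$ be a complex square matrix with spectral radius $\rho(B)<1$. The principal root $A^{1/p}$ is then the sum of a binomial series in $B$. Iterative methods for computing it can be analyzed by comparing the power series of their iterates with that series.

Fix an integer $m\ge 1$, and let $T$ be the Taylor polynomial of degree $m$ of $(1-z)^{1/p}$ at $0$. Schr\"oder's method of order $m+1$ for the scalar equation $x^p=1-z$ is
\begin{equation}\label{iter}
x_{k+1}=x_k\,T(R_k),\qquad R_k=1-(1-z)x_k^{-p},\qquad x_0=1.
\end{equation}
The cases $m=1$ and $m=2$ are the methods of Newton and Chebyshev. Write
$$
x_k(z)=\sum_{i=0}^{\infty}c_{k,i}z^i .
$$

Guo \cite{guo10} conjectured that $c_{k,i}<0$ for $k\ge 2$ and $i\ge 1$ in the case of Newton's method, and made a similar conjecture for Halley's method. Lin \cite{lin11} raised the question for Chebyshev's method, and Zi\k{e}tak \cite{ziet14} for a family of iterations containing \eqref{iter}. Guo's conjecture was settled for $p=2$ in \cite{guo10,koub12} and for all $p$ by Lu and Guo \cite{lugu18}. Guo and Lu \cite[Theorem 6]{gulu20} then treated \eqref{iter} for all $p$ and $m$, proving also that $c_{k,i}$ is nonincreasing in $k$. Theirs is the only earlier proof of this theorem that we know.

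The difficult step in \cite{gulu20} is the positivity of the coefficients of an auxiliary function $g$. It is obtained by substituting a recursion of Cardoso and Loureiro \cite{calo11} twice into the desired inequality and determining the signs of the $m$ expressions that result. The proof also uses a positivity theorem from \cite{calo11}, a theorem on the initial coefficients from \cite{ziet14}, two inductions, and a separate argument for strict negativity.

In this paper we keep the function $g$ and the plan of proving monotonicity in $k$, both of which we take from \cite{gulu20} (the plan goes back to \cite{lugu18}). We simplify the proof in two ways. First, the signs of the coefficients of $g$ can be read off from a formula for $g'$. Second, by splitting off the first step of the iteration instead of the last, we express each difference $x_{k+1}-x_{k+2}$ linearly in terms of the preceding one. A single induction then gives both monotonicity and strictness. None of the results quoted above is assumed.

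The tools are familiar. The differential equation for a truncated binomial series is classical, and Lemma~\ref{restart} is the usual scale invariance of the iteration. Differentiation was used by Kouba \cite{koub11} to prove positivity for the residual functions of Newton's and Halley's methods, and it also underlies the recursion in \cite{calo11}. Related positivity results for Pad\'e iterations are in \cite{gklz12}.

\section{Preliminaries}

All series are Taylor series at $z=0$. By induction, $x_k$ and $R_k$ are rational functions with $x_k(0)=1$ and $R_k(0)=0$, so they have such expansions. Put
$$
w(z)=(1-z)^{1/p}=\sum_{i=0}^{\infty}b_iz^i,\qquad T(z)=\sum_{i=0}^{m}b_iz^i .
$$
Here $b_0=1$, and $b_i=(-1)^i\binom{1/p}{i}<0$ for $i\ge 1$. Thus $1-T$ has nonnegative coefficients and lowest term $z/p$. It follows that, for every integer $q\ge 1$, all coefficients of
\begin{equation}\label{negpow}
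T^{-q}=\sum_{j=0}^{\infty}\binom{q+j-1}{j}(1-T)^j
\end{equation}
are positive. Define
$$
f=1-(1-z)T^{-p},\qquad g=Tf=T-(1-z)T^{1-p}.
$$
Since $f=1-(w/T)^p$ and $T=w+O(z^{m+1})$, both $f$ and $g$ are $O(z^{m+1})$.

\begin{lem}\label{restart}
For $k\ge 0$, $R_k$ is the $k$-fold iterate of $f$, and
$$
x_{k+1}(z)=T(z)\,x_k(f(z)).
$$
\end{lem}

\begin{proof}
We have $R_0=z$ and $R_{k+1}=1-(1-R_k)T(R_k)^{-p}=f(R_k)$, which proves the first assertion. Hence $R_{j+1}=R_j\circ f$. Substituting $f$ into $x_k=T(R_0)\cdots T(R_{k-1})$ therefore gives $x_k\circ f=T(R_1)\cdots T(R_k)=x_{k+1}/T$.
\end{proof}

\section{Signs and monotonicity of the coefficients $c_{k,i}$}

Call a series \emph{positive from degree $n$} if its coefficients of degree less than $n$ vanish and all the others are positive. The following statement is due to \cite{calo11} for $f$ and to \cite[Lemma 4]{gulu20} for $g$.

\begin{lem}\label{pos}
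The series $g$ and $f$ are positive from degree $m+1$.
\end{lem}

\begin{proof}
Since $w+p(1-z)w'=0$ and $T=w+O(z^{m+1})$, the polynomial $T+p(1-z)T'$ is $O(z^m)$. Its degree is at most $m$, so
$$
T+p(1-z)T'=\gamma z^m,\qquad \gamma=(1-pm)b_m>0 .
$$
Differentiate $g=T-(1-z)T^{1-p}$ and use this identity to eliminate $(1-z)T'$:
\begin{align*}
g'-T'&=T^{1-p}+(p-1)(1-z)T'\,T^{-p}\\
&=\frac1p\,T^{1-p}+\frac{p-1}{p}\,\gamma z^m\,T^{-p}.
\end{align*}
By \eqref{negpow}, every coefficient of the last expression is positive. As $T$ has degree $m$, the coefficients of $g$ of degree greater than $m$ are positive. The others vanish because $g=O(z^{m+1})$. The assertion for $f=gT^{-1}$ now follows from \eqref{negpow}.
\end{proof}

We can now prove the theorem of Guo and Lu.

\begin{thm}\label{main}
For all integers $p\ge 2$ and $m\ge 1$, the iteration \eqref{iter} has the following properties.
\begin{itemize}
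\item[(a)] $c_{k,i}=b_i$ for $k\ge 0$ and $0\le i<(m+1)^k$.
\item[(b)] $0=c_{0,i}\ge c_{1,i}\ge c_{2,i}\ge\cdots\ge b_i$ for $i\ge 1$. Moreover, $c_{k,i}>c_{k+1,i}$ for $k\ge 1$ and $i\ge (m+1)^k$.
\item[(c)] $c_{k,i}<0$ for $k\ge 2$ and $i\ge 1$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{restart}, $R_k=O(z^{(m+1)^k})$. Since $x_k=w\,(1-R_k)^{-1/p}$, this gives (a).

Put $u_k=x_k-x_{k+1}$. Suppose that $u_k=\sum_{j\ge n}e_jz^j$ with $n\ge 1$, $e_n>0$ and all $e_j\ge 0$. By Lemma~\ref{restart},
$$
u_{k+1}=T\cdot(u_k\circ f)=g\sum_{j\ge n}e_jf^{\,j-1}.
$$
By Lemma~\ref{pos}, the last sum has nonnegative coefficients and lowest term of degree $(m+1)(n-1)$, and multiplying it by $g$ gives a series that is positive from degree $(m+1)n$. The supposition holds for $u_0=1-T$ with $n=1$. By induction, $u_k$ is therefore positive from degree $(m+1)^k$ for every $k\ge 1$. Together with (a), this proves (b).

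Finally, $x_1=T$. So $c_{2,i}=b_i<0$ for $1\le i\le m$ by (a), and $c_{2,i}<c_{1,i}=0$ for $i>m$ by (b). Monotonicity gives (c).
\end{proof}

The expansions are valid throughout the unit disk. Indeed, $|c_{k,i}|\le -b_i$ for $i\ge 1$ by (b), so
\begin{equation}\label{disk}
\sum_{i=1}^{\infty}|c_{k,i}|\,|z|^i\le 1-(1-|z|)^{1/p}<1,\qquad |z|<1.
\end{equation}
Thus each series defines an analytic function without zeros in $|z|<1$. These functions satisfy \eqref{iter} near $0$, hence in the whole disk. In particular, the iteration never breaks down there.

\section{Consequences for the matrix $p$th root}

For completeness we derive the matrix results, along the lines of \cite{guo10,gulu20}. For $A=I-B$ with $\rho(B)<1$, the iteration is
\begin{equation}\label{mat}
X_{k+1}=X_k\,T(I-AX_k^{-p}),\qquad X_0=I.
\end{equation}
Since $x_k$ is analytic and has no zeros in the unit disk, each $X_k$ is defined and nonsingular, and $X_k=x_k(B)$. Also $A^{1/p}=w(B)$.

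Letting $z\uparrow 1$ in the binomial series gives $\sum_{i\ge 0}b_i=0$. Hence the number $\tau=T(1)=-\sum_{i>m}b_i$ lies in $(0,1)$.

\begin{thm}\label{err}
Let $A=I-B$, where $\|B\|<1$ in a submultiplicative matrix norm. Then the iterates \eqref{mat} satisfy
$$
\|X_k-A^{1/p}\|\le \tau^k\,\|B\|^{(m+1)^k},\qquad k\ge 0.
$$
\end{thm}

\begin{proof}
By \eqref{disk}, the series of $x_k$ converges absolutely at $z=1$. Letting $z\uparrow 1$ in \eqref{iter} gives $x_k(1)=\tau^k$ by induction. By Theorem~\ref{main},
$$
X_k-A^{1/p}=\sum_{i\ge (m+1)^k}(c_{k,i}-b_i)B^i,
$$
where the coefficients are nonnegative and have sum $x_k(1)-w(1)=\tau^k$. Now take norms.
\end{proof}

This contains the estimate of \cite[Theorem 8]{gulu20}, which is stated with $1$ in place of $\tau^k$.

In what follows, inequalities and absolute values of matrices are entrywise. The comparison matrix of $A$ has diagonal entries $|A_{jj}|$ and off-diagonal entries $-|A_{ij}|$, and $A$ is a nonsingular $H$-matrix if its comparison matrix is a nonsingular $M$-matrix. We use three standard facts \cite{bepl94}:
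\begin{itemize}
\item if $|C|\le D$, then $\rho(C)\le\rho(D)$;
\item if $C\ge 0$, then $I-C$ is a nonsingular $M$-matrix exactly when $\rho(C)<1$;
\item a nonsingular $M$-matrix has positive diagonal entries, and it remains a nonsingular $M$-matrix when they are increased.
\end{itemize}

\begin{thm}\label{struct}
Let $A$ be a real matrix with diagonal entries in $(0,1]$, and let $X_k$ be given by \eqref{mat}.
\begin{itemize}
\item[(a)] If $A$ is a nonsingular $H$-matrix, then $X_k\to A^{1/p}$, and every $X_k$ is a real nonsingular $H$-matrix with positive diagonal entries.
\item[(b)] If $A$ is a nonsingular $M$-matrix, then in addition $X_k\ge X_{k+1}$ for all $k\ge 0$, and every $X_k$ is a nonsingular $M$-matrix with diagonal entries in $(0,1]$.
\end{itemize}
\end{thm}

\begin{proof}
(a) With $B=I-A$, the comparison matrix of $A$ is $I-|B|$, so $\rho(B)\le\rho(|B|)<1$. Convergence follows from Theorem~\ref{err}, applied in a norm with $\|B\|<1$. By Theorem~\ref{main}, $h=1-x_k$ has nonnegative coefficients. Thus $C=I-X_k=h(B)$ is real and satisfies $|C|\le h(|B|)$. By \eqref{disk},
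$$
\rho(|C|)\le\rho\bigl(h(|B|)\bigr)\le h\bigl(\rho(|B|)\bigr)<1 .
$$
So $I-|C|$ is a nonsingular $M$-matrix. Since $1-C_{jj}\ge 1-|C_{jj}|>0$, the diagonal of $X_k$ is positive, and the comparison matrix of $X_k$ is a nonsingular $M$-matrix.

(b) Now $B\ge 0$, so $X_k\ge X_{k+1}$ by Theorem~\ref{main}(b). Also $C\ge 0$, so $X_k=I-|C|$, which has the stated properties.
\end{proof}

Theorem 11 of the arXiv version of \cite{gulu20} asserts that the diagonal entries also remain at most $1$ in case (a). That additional assertion can fail. For $p=m=2$ and $B=\frac12\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the matrix $A=I-B$ satisfies the hypotheses of (a), but $X_1=I-\frac12B-\frac18B^2=\frac{33}{32}I-\frac12B$.

\end{document}
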